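# Sharp Limits on Diagnosing Distribution Shift with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Shift Decomposition (DISDE) attributes a change in model performance to $X$ shift and $Y\mid X$ shift by comparing two domains on a shared covariate distribution. We determine how much a better shared distribution and a better estimator can gain. We assume a covariate with $k$ values, a loss in $[0,1]$, two samples of size $N/2$, and harmonic overlap at least a fixed $\omega\in(0,1)$.

Allow any shared distribution, even a data-dependent one, whose density relative to the default is at most a fixed $\Lambda>1$. Suppose $k/((\Lambda-1)\omega N\log N)\to\kappa$. For $\kappa\le1$, the minimax absolute error for the $Y\mid X$ term is $N^{-(1-\kappa)/2+o(1)}$. For $\kappa>1$, its sign cannot be recovered in the worst case, even when all allowed shared distributions agree on it by a constant margin. For the default shared distribution and $\sqrt N\log N\ll k\ll N\log N$, the minimax error is $(\pi/4+o(1))\,k/(\omega N\log k)$.

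## 1 Introduction

A deployed model may lose accuracy because it meets different inputs, or because the same inputs now have different outcomes. Cai, Namkoong and Yadlowsky [1] proposed DISDE to separate these causes. Conditional risks can be compared only on inputs that occur in both domains, so DISDE averages them over a *shared distribution*. Its default is proportional to the harmonic mean of the two covariate densities. For smooth covariates of fixed dimension, they give an efficient root-$N$ estimator.

The shared distribution is a device of the analyst, and [1] lists several candidates. A lower bound for the default therefore does not settle how far the method can be improved, since another choice may be much easier to estimate. The issue is acute for tabular data such as the census records in [1]. Crossing a few categorical features produces many cells, and most of them contain few observations.

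We study this setting with $k$ cells, a loss in $[0,1]$, two samples of size $N/2$, and overlap at least a fixed $\omega\in(0,1)$. Our contributions are the following.

- We formulate a minimax problem in which the analyst may use any shared distribution bounded by $\Lambda$ times the default, and need not say which (Section 2).
- For each fixed $\Lambda>1$, we locate the threshold for consistency at $k=(\Lambda-1)\omega N\log N$, including its constant, and find the exact error exponent below it (Theorem 1). An explicit shared distribution and estimator attain this exponent (Section 3).
- For the default choice and $\sqrt N\log N\ll k\ll N\log N$, we find the asymptotic minimax risk of each of the three DISDE terms, with its constant (Theorem 2).

Together the results show that a little freedom is worth a great deal. At $k=N$, the best error for the default is about $\pi/(4\omega\log N)$. Letting the shared density exceed the default by one percent reduces it to $N^{-1/2+o(1)}$. Yet no fixed $\Lambda$ permits consistent diagnosis when $k\gg N\log N$.

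Earlier work is discussed in Section 5.

## 2 Choosing the shared distribution

Let $X\in\{1,\dots,k\}$, and let $L\in[0,1]$ be the loss of a fixed model. We observe $n$ independent copies of $(X,L)$ from the training distribution $P$ and, independently, $n$ from the target distribution $Q$. Put $N=2n$. Write $p_x,q_x$ for the covariate probabilities, $R_P(x),R_Q(x)$ for the conditional mean losses, and $\tau_x=R_Q(x)-R_P(x)$. All of these are unknown.

For a probability vector $s$ supported where $p_xq_x>0$, let $\theta_P(s)=\sum_xs_xR_P(x)$, and define $\theta_Q(s)$ likewise. The decomposition of [1] is

$$
\mathbb E_QL-\mathbb E_PL=\underbrace{\theta_P(s)-\mathbb E_PL}_{X\text{ shift}}+\underbrace{\theta_Q(s)-\theta_P(s)}_{Y\mid X\text{ shift}}+\underbrace{\mathbb E_QL-\theta_Q(s)}_{X\text{ shift}}.\tag{1}
$$

With the convention $0/0=0$, the default shared distribution is

$$
s^*_x=\frac{h_x}{H},\qquad h_x=\frac{2p_xq_x}{p_x+q_x},\qquad H=\sum_xh_x .
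$$

We call $H\in[0,1]$ the *harmonic overlap*. Our model $\mathcal M(k,\omega)$ consists of all pairs $(P,Q)$ with $H\ge\omega$.

### 2.1 Allowed shared distributions

For $\Lambda\ge1$, let $\mathcal S_\Lambda$ be the set of probability vectors $s$ with $s\le\Lambda s^*$. These are the subpopulations that make up at least a fraction $1/\Lambda$ of the default. In particular, $\mathcal S_1=\{s^*\}$.

Since $\min(p_x,q_x)\le h_x\le2\min(p_x,q_x)$, the alternative $s\propto\min(p,q)$ from [1] lies in $\mathcal S_2$. More generally, $\mathcal S_\Lambda$ contains every $s$ whose importance weights $s/p$ and $s/q$ are both at most $\Lambda$. Conversely, every member of $\mathcal S_\Lambda$ has weights at most $2\Lambda/\omega$.

### 2.2 The risk of a diagnosis

The possible values of the $Y\mid X$ term form an interval

$$
I_\Lambda(P,Q)=\Big\{\sum_xs_x\tau_x:\ s\in\mathcal S_\Lambda\Big\}.
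$$

We charge an estimate only for its distance from this interval:

$$
\mathcal R_\Lambda=\inf_{\hat\theta}\ \sup_{(P,Q)\in\mathcal M(k,\omega)}\mathbb E\,\operatorname{dist}\big(\hat\theta,I_\Lambda(P,Q)\big).
$$

A lower bound on $\mathcal R_\Lambda$ applies to every way of choosing $s\in\mathcal S_\Lambda$. The choice may depend on the losses, on the sample, or on the estimate itself. The quantity $\mathcal R_1$ is the ordinary minimax absolute error for the default $Y\mid X$ term.

## 3 Estimation

Our estimator multiplies the harmonic weight of a sparse cell by $1-\psi(\lambda)$, where $\lambda$ is the expected count of the cell. For suitable $\psi$, the weighted losses have unbiased estimators even though $\lambda$ is unknown. For an entire function $G$, define

$$
\widehat G(m)=\frac{d^m}{dz^m}\big[e^zG(z)\big]_{z=0},\qquad m=0,1,\dots
$$

**Lemma 1.** *Suppose $|G(z)|\le Ce^{\sigma|\operatorname{Im}\sqrt z|}$ on $\mathbb C$. Then $\mathbb E\,\widehat G(\mathrm{Poi}(\lambda))=G(\lambda)$ and $|\widehat G(m)|\le eC\sqrt{m+1}\,e^{\sigma^2/8}$.*

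The proof is in Appendix C.1. We take $\psi(z)=\Psi(\sigma^2z)$ for a tuning parameter $\sigma$. Writing $\operatorname{sinc}y=\sin(y)/y$, the window $\Psi$ is

$$
\Psi(z)=\Big(c\cos\tfrac{\sqrt z}{2}+(1-c)\operatorname{sinc}\tfrac{\sqrt z}{2}\Big)^2,\quad c=1-\tfrac1\Lambda,\qquad\text{if }\Lambda>1,\tag{2}
$$

$$
\Psi(z)=-\frac\pi z\cos\sqrt{z+\pi^2/4},\qquad\text{if }\Lambda=1.\tag{3}
$$

Both windows are entire and equal one at zero. Let $G(z)=(1-\psi(z))/z$.

> **Algorithm 1.**
>
> 1. Replace each loss $L$ by a Bernoulli$(L)$ draw. From each domain take disjoint pilot and main samples, of independent Poisson sizes with means $n/\log N$ and $n'=n(1-2/\log N)$. If the data run out, return zero. Put $N'=2n'$.
> 2. Call a cell *light* if its pooled pilot count is at most $\log^2N$, and *heavy* otherwise.
> 3. In each cell, let $A_i$ and $B_j$ count the main observations from $P$ with loss $i$ and from $Q$ with loss $j$. Let $M$ be the sum of the four counts. Compute
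> $$\widehat W_{ij}=\frac4{N'}\Big[\sum_{\rm light}A_iB_j\,\widehat G(M-2)+\sum_{\rm heavy}\frac{A_iB_j}{M-1}\Big].$$
> Set $\widehat V=0$ if $\Lambda>1$, and $\widehat V=\frac1{2N'}\sum_{\rm light}M\,\widehat\psi(M-1)$ if $\Lambda=1$. A summand whose count factor vanishes is zero.
> 4. Compute
> $$\hat\theta_P=\frac{\widehat W_{10}+\widehat W_{11}+\widehat V}{\sum_{ij}\widehat W_{ij}+2\widehat V},\qquad\hat\theta_Q=\frac{\widehat W_{01}+\widehat W_{11}+\widehat V}{\sum_{ij}\widehat W_{ij}+2\widehat V},$$
> clipped to $[0,1]$ and set to zero if the denominator vanishes. Substitute these and the two sample mean losses into (1).

For $\Lambda>1$, a larger $\sigma$ retains more of the sparse cells, but multiplies the noise by up to about $e^{\sigma^2/8}$. The next section shows that no method makes a better trade.

## 4 Statistical properties

Limits are taken as $N\to\infty$ with $k=k(N)$. Logarithms are natural.

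**Theorem 1.** *Fix $\Lambda>1$ and $\omega\in(0,1)$, and suppose*

$$
\frac{k}{(\Lambda-1)\,\omega\,N\log N}\to\kappa\in[0,\infty).
$$

*(a) If $\kappa\le1$, then $\mathcal R_\Lambda=N^{-(1-\kappa)/2+o(1)}$. Algorithm 1 with $\sigma^2=4k/((\Lambda-1)\omega N')$ attains this accuracy for all three terms of (1), at a single random $s\in\mathcal S_\Lambda$ that does not depend on the losses.*

*(b) If $\kappa>1$, then $\liminf\mathcal R_\Lambda>0$. Moreover, there is $\varepsilon_0>0$ such that, within $\mathcal M(k,\omega)$, every test of $I_\Lambda\subset[\varepsilon_0,1]$ against $I_\Lambda\subset[-1,-\varepsilon_0]$ has worst-case error probabilities summing to at least $1-o(1)$.*

Thus choosing the shared distribution after seeing the losses does not improve the exponent. Without any freedom of choice, the error behaves quite differently.

**Theorem 2.** *Fix $\omega\in(0,1)$, and suppose $k/(\sqrt N\log N)\to\infty$ and $k/(N\log N)\to0$. Then*

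$$
\mathcal R_1=\Big(\frac\pi4+o(1)\Big)\frac{k}{\omega N\log k}.
$$

*For either $X$ shift term at $s=s^*$, the minimax absolute error is given by the same formula with $\pi/8$ in place of $\pi/4$.*

Appendix A proves the upper bounds and Appendix B the lower bounds.

The hard instances for Theorem 1 use three kinds of cells. Almost all of the overlap has a small positive $Y\mid X$ shift. A small part has a larger negative shift, but too little mass to change the sign under any $s\in\mathcal S_\Lambda$. A few further cells occur in only one domain. We choose the cell sizes from a quadrature formula associated with the window (2). After a small correction, the data are nearly indistinguishable from those of the mirror instance, in which every shift is reversed.

## 5 Discussion

In this model, changing the shared distribution can turn a logarithmic error into a polynomial one. Among choices with bounded importance weights, however, it cannot remove the barrier at $k\asymp N\log N$.

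### 5.1 Related work

The decomposition and the default shared distribution are due to [1]. They build on the overlap weights of Crump et al. [2] and Li et al. [3], where the target population is moved to improve precision. Poirier and Słoczyński [4] interpret the reciprocal of the largest normalized weight as the size of the subpopulation that an estimand represents. Our $1/\Lambda$ is a lower bound on that size, measured relative to $s^*$. Our heavy-cell statistic is a variant of the Mantel–Haenszel statistic [5].

The closest statistical results concern average treatment effects with $k$ discrete strata under strict overlap. Zeng et al. [6] prove a lower bound of order $k/(N\log N)+N^{-1/2}$ on the root mean squared error. Tan and Syrgkanis [7] report an estimator that matches it up to constants. These results treat one fixed estimand, so they do not constrain an analyst who may change the population. They also leave the leading constant undetermined. In Theorem 1, such a constant determines the *exponent* of the error. Zeng et al. also show that $k=o(N^2)$ suffices when effects are constant across strata. Our hard instances show that the $N\log N$ barrier can arise from heterogeneity on a small part of the overlap.

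Polynomial approximation and moment matching are established tools for estimating nonsmooth functionals [8, 9, 10]. Cai and Low [11] used them to obtain a sharp constant in a Gaussian model. Our Lemma 3 follows the strategy of Polyanskiy and Wu [12], who combine convex duality with complex analysis to find error exponents for unseen-species problems. The windows and quadrature formulas come from classical methods for entire functions of exponential type [13, 14], and we derive the versions we need. To our knowledge, their application to a freely chosen shared distribution and both theorems are new.

### 5.2 Limitations and future work

We treat discrete covariates and equal sample sizes. Exact constants for a much smaller target sample remain open. We assume overlap only in aggregate, and our hard instances contain cells present in just one domain. The constants may change under the pointwise overlap condition used in the asymptotic theory of [1].

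Theorem 1 leaves subpolynomial factors undetermined and does not decide consistency at $\kappa=1$. Its optimal shared distribution depends on $N$, and need not equal $p$ when $p=q$. We have not studied Algorithm 1 empirically.

## Appendix A. Proofs of the upper bounds

Throughout the appendices, $C$ denotes a constant that may depend on fixed parameters, but not on $N$, $k$, $P$ or $Q$.

### A.1 Means and variances

In both theorems, $k\le N^2$ and $\sigma^2\le8\log N$ for large $N$. We analyze Algorithm 1 as if it had unlimited data. The main counts are then independent Poisson variables with means

$$
a_i=n'P(X=x,L=i),\qquad b_j=n'Q(X=x,L=j).
$$

Put $a=a_0+a_1$, $b=b_0+b_1$ and $\lambda=a+b$. Then $h_x=4ab/(N'\lambda)\le\lambda/N'$. Cells with $\lambda=0$ may be ignored.

The pilot count has mean $\lambda/(\log N-2)$. By Chernoff bounds, with probability $1-O(N^{-5})$ every light cell has $\lambda\le2\log^3N$ and every heavy cell has $\lambda\ge\frac14\log^3N$. The data run out with probability $O(N^{-5})$. Since the estimates are bounded, both exceptional events are negligible. We condition on a pilot sample with the stated property.

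The function $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ does not increase when a positive number is added to $z$. Using this fact for (3), and continuity near zero, we see that both windows satisfy

$$
|\Psi(z)|+|(1-\Psi(z))/z|\le Ce^{|\operatorname{Im}\sqrt z|}.
$$

Lemma 1 therefore applies to $\psi$ with constant $C$, and to $G$ with constant $C\sigma^2$.

For Poisson counts, $\mathbb E[A_iB_jg(M-2)]=a_ib_j\mathbb Eg(M)$ and $\mathbb E[Mg(M-1)]=\lambda\mathbb Eg(M)$. Also, $\mathbb E(M+1)^{-1}=(1-e^{-\lambda})/\lambda$. Hence

$$
\mathbb E\widehat W_{ij}=\frac4{N'}\sum_x\frac{a_ib_j}{\lambda}(1-\psi_x),\qquad
\psi_x=\begin{cases}\psi(\lambda)&x\text{ light},\\ e^{-\lambda}&x\text{ heavy}.\end{cases}\tag{4}
$$

For $\Lambda=1$ we also have $\mathbb E\widehat V=\frac1{2N'}\sum_{\rm light}\lambda\psi(\lambda)$.

By Lemma 1, each light summand has second moment at most $(\log N)^Ce^{\sigma^2/4}$. A heavy summand changes by at most one when an observation is added, so the Poisson Poincaré inequality bounds its variance by $\lambda$. Thus $\widehat W_{ij}$ and $\widehat V$ have standard deviation at most

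$$
v=CN^{-1/2}+(\log N)^Ce^{\sigma^2/8}\sqrt k/N.\tag{5}
$$

We need one fact about ratios. Suppose $T_0,T_1\ge0$ and $T_0+T_1\ge w>0$. If each $T_i$ is estimated with error at most $E$, then the clipped estimate of $\theta=T_1/(T_0+T_1)$ has error at most

$$
E/w+16E^2/w^2.\tag{6}
$$

Indeed, signed errors $e_0,e_1$ change the ratio by $((1-\theta)e_1-\theta e_0)/(T_0+T_1+e_0+e_1)$. This gives (6) when $E\le w/4$. Otherwise (6) exceeds one.

### A.2 Upper bound in Theorem 1

The window (2) takes values in $[0,1]$ on $[0,\infty)$. For light cells, Cauchy–Schwarz gives

$$
0\le\psi_x\le c^2+\frac{4(1-c)^2}{\sigma^2\lambda}.
$$

The same bound holds for heavy cells, since there $e^{-\lambda}\le c^2$ for large $N$. Using $h_x\le\lambda/N'$, the choice of $\sigma$, and $\Lambda-1=c/(1-c)$, we obtain

$$
\sum_xh_x\psi_x\le c^2H+\frac{4(1-c)^2k}{\sigma^2N'}=c^2H+c(1-c)\omega\le cH .
$$

So $\sum_xh_x(1-\psi_x)\ge H/\Lambda$, and the distribution $s_x\propto h_x(1-\psi_x)$ belongs to $\mathcal S_\Lambda$.

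By (4), replacing each statistic in Step 4 by its mean gives exactly $\theta_P(s)$ and $\theta_Q(s)$. Apply (6) with $w=\omega/\Lambda$. Since $\sigma^2=(4\kappa+o(1))\log N$, the expected errors are at most $C(v+v^2)\le N^{-(1-\kappa)/2+o(1)}$. The sample mean losses add $O(N^{-1/2})$. ∎

### A.3 Upper bounds in Theorem 2

Fix $\gamma\in(0,1)$ and take $\sigma^2=4\gamma\log k$. Then (5) gives $v=o(k/(N\log k))$.

As an estimator of $T_i=\sum_xh_xP(L=i\mid X=x)$, the statistic $\widehat W_{i0}+\widehat W_{i1}+\widehat V$ has bias

$$
\frac4{N'}\sum_{\rm light}\lambda\psi(\lambda)\Big(\frac18-\frac{a_ib}{\lambda^2}\Big)+O(N^{-5}).
$$

We have $0\le a_ib/\lambda^2\le1/4$, and $|\lambda\psi(\lambda)|\le\pi/\sigma^2$ by (3). The absolute bias is therefore at most $\pi k/(2\sigma^2N')+O(N^{-5})$, which tends to zero. Now (6) with $w=\omega$ gives

$$
\mathbb E|\hat\theta_P-\theta_P(s^*)|\le(1+o(1))\frac{\pi k}{8\gamma\,\omega N\log k}.
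$$

The same argument applies to $\hat\theta_Q$, and the errors of the sample mean losses are of smaller order. Letting $\gamma\uparrow1$ proves all three upper bounds. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Notation and tools

We use binary losses. A cell is described by $u\in[0,\infty)^4$, and its four counts have Poisson means $(a_0,a_1,b_0,b_1)=\sigma^{-2}(u_1^2,u_2^2,u_3^2,u_4^2)$. Define

$$
a(u)=u_1^2+u_2^2,\quad b(u)=u_3^2+u_4^2,\quad h(u)=\frac{4a(u)b(u)}{|u|^2},\quad\tau(u)=\frac{u_4^2}{b(u)}-\frac{u_2^2}{a(u)},
$$

with $h=\tau=0$ when $a(u)b(u)=0$. Note that $h(u)\le|u|^2$.

All measures on cells are finitely supported. For a signed measure $\rho$, let $K\rho$ be the corresponding mixture of count laws on $\mathbb N^4$, let $\rho_\pm$ be its positive and negative parts, and put $\|\rho\|_*=\int(1+|u|^2)\,d|\rho|$. The *mirror* map $u^\flat=(u_2,u_1,u_4,u_3)$ replaces $L$ by $1-L$. It preserves $a,b,h$ and negates $\tau$. We write $\rho^\flat$ for the image of $\rho$.

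Let $\mathcal B$ be the set of even entire functions $\varphi$ on $\mathbb C$ with $|\varphi(r)|\le Ce^{|\operatorname{Im}r|}$ for some $C$. For $\gamma\in(0,1)$, let $\mathcal E_\gamma$ be the set of entire functions on $\mathbb C^4$ that are even in each coordinate and satisfy

$$
|F(u+iv)|\le2(1+|u|^2)(1+|v|)^2e^{\gamma|v|},\qquad u,v\in\mathbb R^4.\tag{7}
$$

The next four lemmas are proved in Appendix C. The first supplies the cell sizes.

**Lemma 2.** *(a) For each $c\in(0,1)$ there are positive sequences $r_j,r_j',\alpha_j,\beta_j$ with*

$$
\sum_j\alpha_j=1,\qquad\sum_j\beta_j=1-c,\qquad\sum_j\frac{\alpha_j}{r_j^2}=\frac{c}{4(1-c)},
$$

*such that $\sum_j\alpha_j\varphi(r_j)=c\,\varphi(0)+\sum_j\beta_j\varphi(r_j')$ for all $\varphi\in\mathcal B$.*

*(b) There are positive sequences $t_j,w_j$ with $\sum_jw_j=1/\pi$ such that $\varphi''(0)/2=\sum_{j\ge1}(-1)^{j+1}w_j\varphi(t_j)$ for all $\varphi\in\mathcal B$ with $\varphi(0)=0$.*

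The second lemma says that a measure which nearly annihilates $\mathcal E_\gamma$ becomes almost invisible in the counts after a small correction.

**Lemma 3.** *Let $\Delta$ be a fixed signed measure with $|\int F\,d\Delta|<\eta$ for all $F\in\mathcal E_\gamma$. For all large $\sigma$, there is a signed measure $\rho$ on $\{|u|\le\sigma^3\}$ with*

$$
\|\rho\|_*\le\eta,\qquad\|K(\Delta-\rho)\|_1\le\eta\,e^{-\gamma^2\sigma^2/8}.
$$

From now on, $\sigma^2\asymp\log N$ and $\sqrt N\le k\le CN\log N$. Put $J=\lceil\log^3N\rceil$. Let $\mu_0$ give mass $J^{-6}$ to each cell whose four Poisson means are integers with sum at most $J$. Then $\mu_0^\flat=\mu_0$ and $\|\mu_0\|_*=O(\sigma^2/J)\to0$.

Call a pair of probability measures $\Pi^\pm$ *regular* if each is the sum of $\mu_0$ and a positive measure on $\{|u|\le\sigma^3\}$. To *dilute by $t$* means to replace each loss by a fair coin, independently with probability $1-t$. Dilution leaves the covariate laws unchanged and multiplies every $\tau_x$ by $t$. Write $\mathrm{Hel}^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$.

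**Lemma 4.** *Let $\Pi^\pm$ be regular and put $d=\|K(\Pi^+-\Pi^-)\|_1$. Suppose either that $t=1$, or that $t\le1/(2J)$ and $\Pi^-=(\Pi^+)^\flat$. For large $N$, the two mixture laws diluted by $t$ satisfy*

$$
\mathrm{Hel}^2\le CJ^{10}t^2d^2+N^{-3}.
$$

A regular pair defines two priors on $(P,Q)$. Draw $k-3$ cells independently from $\Pi^\pm$, and add three fixed cells common to both priors. Normalize the $P$ means and the $Q$ means separately to obtain probability distributions. Finally, dilute by $t$.

Each random cell has total mean at most $J$. Therefore, whenever $|f(u)|\le C|u|^2$, Chebyshev's inequality gives

$$
\sigma^{-2}\sum_{x\text{ random}}f(u_x)=\frac{k-3}{\sigma^2}\int f\,d\Pi^\pm+O_{\mathbb P}(J\sqrt k).\tag{8}
$$

The remainder is both $o_{\mathbb P}(k/\sigma^2)$ and $o_{\mathbb P}(n^{2/3})$.

**Lemma 5.** *Suppose that, under both priors and with probability tending to one, the total mean in each domain lies in $[n+n^{2/3},(1+o(1))n]$. On this event, uniformly in $x$,*

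$$
h_x=(1+o(1))\,\frac{h(u_x)}{\sigma^2N}.\tag{9}
$$

*If also $k\,\mathrm{Hel}^2\to0$, then the total variation distance between the two laws of the observed samples tends to zero.*

*Suppose in addition that, with probability tending to one, $H\ge\omega$ under both priors, $I_\Lambda\subset[z_N+w_N,\infty)$ under the first, and $I_\Lambda\subset(-\infty,z_N-w_N]$ under the second. Then $\mathcal R_\Lambda\ge(1-o(1))w_N$.*

Finally, we use the damping function $\chi(r)=\operatorname{sinc}^2(\xi r)$ with $0<\xi\le(1-\gamma)/3$. It takes values in $[0,1]$ on the real line and satisfies $|\chi(r)|\le C(1+|r|^2)^{-1}e^{2\xi|\operatorname{Im}r|}$. Consequently, for even entire $\varphi$,

$$
|\varphi(r)|\le C_1(1+|r|^2)(1+|\operatorname{Im}r|)^2e^{\gamma|\operatorname{Im}r|}\quad\Longrightarrow\quad\chi\varphi\in\mathcal B,\tag{10}
$$

with a constant depending only on $C_1$, $\gamma$ and $\xi$.

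### B.2 The hard instance for Theorem 1

**Proposition 1.** *Fix $\Lambda>1$ and $\gamma,\delta\in(0,1)$. There are a positive measure $\mu$ and numbers $\varepsilon,\varepsilon_0,\eta>0$ such that*

$$
\Big|\int F\,d(\mu-\mu^\flat)\Big|<\eta\qquad\text{for all }F\in\mathcal E_\gamma,
$$

*and such that every measure $\nu\ge\mu$ with $\|\nu-\mu\|_*\le2\eta$ satisfies:*

1. *$\int d\nu<(\Lambda-1+\delta)/4$;*
2. *$\int h\,d\nu>1-\delta$, while $\int a\,d\nu$ and $\int b\,d\nu$ are less than $(1+\delta)/2$;*
3. *$\varepsilon-\Lambda\int h\,(\varepsilon-\tau)_+\,d\nu\big/\int h\,d\nu\ge2\varepsilon_0$.*

*Proof.* Choose $c\in(0,1)$ with $\Lambda-1<c/(1-c)<\Lambda-1+\delta$. Then $\Lambda(1-c)<1$, so there is $\eta_0\in(0,\delta)$ with

$$
\Lambda(1-c+9\eta_0)<1-\eta_0.\tag{11}
$$

Take the sequences of Lemma 2(a) for this $c$. Choose $\xi$ small enough that $\sum_j\alpha_j\chi(r_j)>1-\eta_0$.

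For $|t|<1$, consider the cell

$$
u(r,t)=\tfrac r2\big(\sqrt{1+t},\sqrt{1-t},\sqrt{1-t},\sqrt{1+t}\big).
$$

It has $a=b=r^2/2$, $h=r^2$ and $\tau=t$, and its mirror is $u(r,-t)$. For $F\in\mathcal E_\gamma$, put

$$
\varphi_F(r)=\frac1{r^2}\,\partial_tF(u(r,t))\Big|_{t=0}=\frac1{4r}(\partial_1-\partial_2-\partial_3+\partial_4)F\big(\tfrac r2,\tfrac r2,\tfrac r2,\tfrac r2\big).
$$

The gradient of $F$ is odd, so $\varphi_F$ is even and entire. Writing $F(u)=F(0)+\sum_iF_iu_i^2+O(|u|^4)$, we find

$$
\varphi_F(0)=(F_1-F_2-F_3+F_4)/4 .
$$

By (7) and Cauchy's estimates, (10) applies to $\varphi_F$ uniformly in $F$. Apply Lemma 2(a) to $\chi\varphi_F$. These functions are uniformly bounded on the real line, so both series converge uniformly in $F$. We can therefore fix $m$ with $\sum_{j\le m}\alpha_j\chi(r_j)>1-\eta_0$ and

$$
\Big|\sum_{j\le m}\alpha_j(\chi\varphi_F)(r_j)-\sum_{j\le m}\beta_j(\chi\varphi_F)(r_j')-c\,\varphi_F(0)\Big|<\frac{\eta_0}2\qquad\text{for all }F\in\mathcal E_\gamma.\tag{12}
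$$

Let $[u]$ denote a unit point mass at $u$, and define

$$
\begin{aligned}
\mu={}&\sum_{j\le m}\frac{\alpha_j\chi(r_j)}{r_j^2}\,\big[u(r_j,\varepsilon)\big]
+\sqrt\varepsilon\sum_{j\le m}\frac{\beta_j\chi(r_j')}{r_j'^{\,2}}\,\big[u(r_j',-\sqrt\varepsilon)\big]\\
&+\frac{c\sqrt\varepsilon}2\Big(\big[(0,\varepsilon^{1/4},0,0)\big]+\big[(0,0,\varepsilon^{1/4},0)\big]\Big).
\end{aligned}
$$

As $\varepsilon\to0$, the contributions of these three parts to $(2\varepsilon)^{-1}\int F\,d(\mu-\mu^\flat)$ converge to the three signed terms in (12). For the first two parts, these are symmetric difference quotients in $t$. For the third, the contribution is $\frac c4(F_2+F_3-F_1-F_4)+O(\sqrt\varepsilon)$. The convergence is uniform in $F$, because (7) bounds all derivatives uniformly on compact sets. The first assertion thus holds with $\eta=2\varepsilon\eta_0$ for all small $\varepsilon$.

Now let $\nu$ be as in the statement. By Lemma 2(a),

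$$
\int d\nu\le\frac c{4(1-c)}+O(\sqrt\varepsilon),\qquad\int h\,d\nu>1-\eta_0,\qquad\int a\,d\nu,\ \int b\,d\nu\le\frac12+O(\sqrt\varepsilon).
$$

This gives properties 1 and 2 for small $\varepsilon$.

Only the second part of $\mu$ and the remainder $\nu-\mu$ contribute to $\int h(\varepsilon-\tau)_+d\nu$. When $\sqrt\varepsilon\le\eta_0$, this integral is at most

$$
\sqrt\varepsilon\,(1-c)(\varepsilon+\sqrt\varepsilon)+4\eta\le\varepsilon(1-c+9\eta_0).
$$

Fix one sufficiently small $\varepsilon$. By (11), property 3 holds with

$$
2\varepsilon_0=\varepsilon\Big(1-\frac{\Lambda(1-c+9\eta_0)}{1-\eta_0}\Big)>0.\qquad∎
$$

### B.3 Lower bounds in Theorem 1

If $\kappa=0$, put all mass on one cell. Then $I_\Lambda$ consists of a single difference of two Bernoulli means, so $\mathcal R_\Lambda\ge N^{-1/2}/C$. Assume from now on that $\kappa>0$.

**The priors.** Fix $\gamma\in(0,1)$ and $\omega'\in(\omega,1)$. Choose $\delta>0$ with $\omega'(1-\delta)>\omega$ and $\omega'(1+\delta)<1$. Set

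$$
\zeta=\frac4{\Lambda-1+\delta},\qquad\sigma^2=\frac{\zeta k}{\omega'N},\qquad
\kappa'=\lim\frac{\gamma^2\sigma^2}{4\log N}=\kappa\,\frac{\gamma^2(\Lambda-1)\omega}{(\Lambda-1+\delta)\omega'}.
$$

The number $\kappa'$ is less than $\kappa$ and can be made arbitrarily close to it.

Take $\mu$ from Proposition 1 and apply Lemma 3 to $\Delta=\mu-\mu^\flat$. Since $\Delta^\flat=-\Delta$, replacing $\rho$ by $(\rho-\rho^\flat)/2$ preserves both conclusions of the lemma. We may thus assume $\rho^\flat=-\rho$, so that $(\rho_-)^\flat=\rho_+$.

For large $N$, the measure $\nu=\mu+\rho_-+\mu_0/\zeta$ satisfies properties 1–3. By property 1, $\zeta\nu$ has mass less than one. Let $\Pi^+$ be $\zeta\nu$ with the remaining mass placed at $u=0$, and let $\Pi^-=(\Pi^+)^\flat$. This pair is regular, and $\Pi^+-\Pi^-=\zeta(\Delta-\rho)$. Hence

$$
d^2\le N^{-\kappa'+o(1)}.\tag{13}
$$

By property 2, the random cells contribute an expected total mean of at most $\omega'(1+\delta)n<n$ to each domain. These expectations are the same under both priors. Add one cell present only in $P$ and one present only in $Q$, each with mean loss $1/2$, to raise both expectations to $n+2n^{2/3}$. Leave the third fixed cell empty. By (8), the first hypothesis of Lemma 5 holds.

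**Separation.** By (8), (9) and property 2,

$$
H=\omega'\int h\,d\nu+o_{\mathbb P}(1),
$$

so $H\ge\omega$ with probability tending to one. Before dilution, every $s\in\mathcal S_\Lambda$ satisfies

$$
\sum_xs_x\tau_x\ge\varepsilon-\sum_xs_x(\varepsilon-\tau_x)_+\ge\varepsilon-\frac\Lambda H\sum_xh_x(\varepsilon-\tau_x)_+ .
$$

Under the first prior, the right side is at least $2\varepsilon_0-o_{\mathbb P}(1)$ by (8), (9) and property 3. After dilution by $t$, we therefore have $I_\Lambda\subset[t\varepsilon_0,1]$ with probability tending to one. By symmetry, $I_\Lambda\subset[-1,-t\varepsilon_0]$ with probability tending to one under the second prior.

**Indistinguishability.** If $\kappa>1$, arrange that $\kappa'>1$ and take $t=1$. Lemma 4 and (13) give $k\,\mathrm{Hel}^2\to0$. Both claims in (b) follow from Lemma 5.

If $\kappa\le1$, take $t=N^{-(1-\kappa')/2-\delta}$. Lemma 4 and (13) now give $k\,\mathrm{Hel}^2\le N^{-2\delta+o(1)}+kN^{-3}\to0$. Lemma 5 yields

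$$
\mathcal R_\Lambda\ge(1-o(1))\,\varepsilon_0\,N^{-(1-\kappa')/2-\delta}.
$$

Letting $\kappa'\uparrow\kappa$ and $\delta\downarrow0$ proves (a). ∎

### B.4 Lower bounds in Theorem 2

Fix $\gamma,\eta\in(0,1)$ and $\omega'\in(\omega,1)$. Define the signed measure

$$
D_r=\tfrac12\big[(r,0,0,r)/\sqrt2\big]-\tfrac14\big[(r,0,0,0)\big]-\tfrac14\big[(0,0,0,r)\big].
$$

Then $\int h(1+\tau)\,dD_r=r^2$. For $F\in\mathcal E_\gamma$, the function $r\mapsto\int F\,dD_r$ extends to an even entire function satisfying the hypothesis of (10), uniformly in $F$. It is $O(r^4)$ at zero, because its constant and quadratic terms cancel.

With the sequences of Lemma 2(b), let

$$
\Delta=2\pi\sum_{j\le m}(-1)^{j+1}w_j\chi(t_j)D_{t_j}.
$$

Its positive and negative parts each have mass at most one. Apply Lemma 2(b) to $\chi(r)\int F\,dD_r$ and to $r^2\chi(r)$. For a large fixed $m$, this gives

$$
\sup_{F\in\mathcal E_\gamma}\Big|\int F\,d\Delta\Big|<\eta,\qquad\int h(1+\tau)\,d\Delta>2\pi-\eta .
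$$

Set $\sigma^2=4\gamma^{-3}\log k$ and take $\rho$ from Lemma 3. Let $\Pi^\pm$ be $(\Delta-\rho)_\pm/(1+2\eta)+\mu_0$, with the remaining mass placed at zero. For large $N$, this is a regular pair. The two added masses differ by at most $|\int d(\Delta-\rho)|\le\|K(\Delta-\rho)\|_1$. Hence $d\le2\eta k^{-1/(2\gamma)}$, and Lemma 4 with $t=1$ gives $k\,\mathrm{Hel}^2\to0$. Moreover,

$$
\int h(1+\tau)\,d(\Pi^+-\Pi^-)\ge\frac{2\pi-3\eta}{1+2\eta}.\tag{14}
$$

Add a fixed cell with mean count $\omega'n$ in each domain and with $R_P=1$, $R_Q=0$. Add two single-domain cells that bring the fixed total in each domain to $n+2n^{2/3}$. Since $\|\Pi^\pm\|_*$ is bounded, the random cells add $O_{\mathbb P}(k/\sigma^2)=o_{\mathbb P}(N)$ to these totals. So the first hypothesis of Lemma 5 holds, and $H=\omega'+o_{\mathbb P}(1)$.

Each fixed cell has $h_x=0$ or $\tau_x=-1$. By (8) and (9), therefore,

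$$
1+\sum_xs^*_x\tau_x=\frac1H\sum_{x\text{ random}}h_x(1+\tau_x)=\frac{k}{\sigma^2\omega'N}\Big(\int h(1+\tau)\,d\Pi^\pm+o_{\mathbb P}(1)\Big).
$$

Lemma 5 and (14) now imply

$$
\mathcal R_1\ge(1-o(1))\,\frac{2\pi-3\eta}{2(1+2\eta)}\cdot\frac{\gamma^3k}{4\omega'N\log k}.
$$

Letting $\eta\downarrow0$, $\gamma\uparrow1$ and $\omega'\downarrow\omega$ gives the constant $\pi/4$.

Exchanging $P$ and $Q$ shows that the two $X$ shift terms have the same minimax risk $\mathcal R^X$. The left side of (1) can be estimated with error $O(N^{-1/2})$, so $\mathcal R_1\le2\mathcal R^X+O(N^{-1/2})$. This gives the constant $\pi/8$. ∎

## Appendix C. Proofs of the lemmas

### C.1 Proof of Lemma 1

The expectation formula is the Taylor expansion of $e^zG(z)$ evaluated at $z=\lambda$. On the circle $|z|=m\ge1$, put $y=|\operatorname{Im}\sqrt z|$. Then $\operatorname{Re}z=m-2y^2$, so

$$
|e^zG(z)|\le Ce^{m-2y^2+\sigma y}\le Ce^{m+\sigma^2/8}.
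$$

Cauchy's estimate and the inequality $m!\le e\sqrt m\,(m/e)^m$ give the bound. For $m=0$, use $|G(0)|\le C$. ∎

### C.2 Proof of Lemma 2

We use the standard bound $|\sin z|\ge e^{|\operatorname{Im}z|}/C$ on the circles $|z|=(m+\frac12)\pi$.

**(a)** Let

$$
f(y)=(1-c)\sin y+cy\cos y,\qquad g(y)=(1-c)\cos y-cy\sin y .
$$

Then $g\pm if=(1-c\pm icy)e^{\pm iy}$. These two expressions have different moduli when $\operatorname{Im}y\ne0$, so all zeros of $f$ and $g$ are real. Direct calculation gives

$$
D(y):=f'g-fg'=1-c+c^2y^2,
$$

so the zeros of $fg$ are simple. Also,

$$
2fg=\big((1-c)^2-c^2y^2\big)\sin2y+2c(1-c)y\cos2y .
$$

Thus $|fg|\ge|y|^2e^{2|\operatorname{Im}y|}/C$ on the circles $|2y|=(m+\frac12)\pi$ for large $m$. For $\varphi\in\mathcal B$, the integral of $\varphi(2y)/(f(y)g(y))$ over these circles tends to zero. The derivative $(fg)'$ equals $D$ at the zeros of $f$ and $-D$ at the zeros of $g$. The residue theorem gives

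$$
\sum_{g(y)=0}\frac{\varphi(2y)}{D(y)}=\frac{\varphi(0)}{1-c}+\sum_{f(y)=0,\ y\ne0}\frac{\varphi(2y)}{D(y)}.\tag{15}
$$

Both sums converge absolutely, since $f$ and $g$ are entire functions of order one.

Put $Z=\sum_{g(y)=0}1/D(y)$ and $Y=\sum_{g(y)=0}1/(y^2D(y))$. At a zero of $g$ we have $f^2=(1-c)^2+c^2y^2$. Taking $\varphi(2y)=f(y)^2/y^2$ in (15) therefore gives

$$
c^2Z+(1-c)^2Y=\frac1{1-c}.
$$

The Hadamard factorization of the even function $g$ gives

$$
c^2Z+(1-c)Y=\sum_{g(y)=0}\frac1{y^2}=-\frac{g''(0)}{g(0)}=\frac{1+c}{1-c}.
$$

Solving, $Y=(1-c)^{-2}$ and $Z=1/(c(1-c))$.

Let $r_j/2$ and $r_j'/2$ be the positive zeros of $g$ and $f$, respectively. Set $\alpha_j=2/(ZD(r_j/2))$ and $\beta_j=2/(ZD(r_j'/2))$. Dividing (15) by $Z$ gives the claimed identity. We have $\sum\alpha_j=1$ and $\sum\alpha_j/r_j^2=Y/(4Z)=c/(4(1-c))$. Taking $\varphi=1$ gives $\sum\beta_j=1-c$.

**(b)** The functions $\Phi(z)=\varphi(\sqrt z)$ and $\Omega(z)=\operatorname{sinc}\sqrt{z+\pi^2/4}$ are entire. Integrate $\Phi(z)/(z^2\Omega(z))$ over the circle $|z+\pi^2/4|=(m+\frac12)^2\pi^2$. Since $|\operatorname{Im}\sqrt z|\le|\operatorname{Im}\sqrt{z+\pi^2/4}|+\pi/2$, the integrand is $O(m^{-3})$. The circle has length $O(m^2)$, so the residues sum to zero.

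As $\Phi(0)=0$, the residue at zero is $(\pi/2)\Phi'(0)$, where $\Phi'(0)=\varphi''(0)/2$. The zeros of $\Omega$ are $t_j^2=\pi^2(j^2-\frac14)$ for $j\ge1$, and $\Omega'(t_j^2)=(-1)^j/(2\pi^2j^2)$. This proves the identity with $w_j=4\pi j^2/t_j^4$. Applying it to $\varphi(r)=-\cos\sqrt{r^2+\pi^2/4}$ gives $\sum_jw_j=1/\pi$. ∎

### C.3 Proof of Lemma 3

Put $\Theta=e^{\gamma^2\sigma^2/8}$. Consider the set of sequences $K\rho+e$, where $\rho$ is supported on $\{|u|\le\sigma^3\}$, $\|\rho\|_*\le\eta$ and $\|e\|_1<\eta/\Theta$. This set is open, convex and symmetric in $\ell_1(\mathbb N^4)$.

Suppose it does not contain $K\Delta$. By the Hahn–Banach theorem, there is a nonzero bounded sequence $g$ such that $F(u)=\langle g,K[u]\rangle$ satisfies

$$
\int F\,d\Delta\ge\eta\Big(\sup_{|u|\le\sigma^3}\frac{|F(u)|}{1+|u|^2}+\frac{\|g\|_\infty}\Theta\Big).
$$

Rescale $g$ so that the expression in parentheses equals one. The Poisson series extends $F$ to an entire function that is even in each coordinate. Summing absolute values in that series gives

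$$
|F(u+iv)|\le\Theta\,e^{2|v|^2/\sigma^2}.\tag{16}
$$

Fix $u\in\mathbb R^4$ with $|u|\le\sigma^3/2$ and a real unit vector $v_0$. On the strip $0\le\operatorname{Im}z\le T:=\gamma\sigma^2/4$, the function

$$
f(z)=\frac{F(u+zv_0)\,e^{-z^2/\sigma^4}}{(z+i)^2}
$$

is analytic and bounded. On the boundary it satisfies three bounds.

- For real $|z|\le\sigma^3/2$, we have $|f(z)|\le(1+|u+zv_0|^2)/(1+z^2)\le2(1+|u|^2)$.
- For real $|z|>\sigma^3/2$, (16) gives $|f(z)|\le\Theta e^{-\sigma^2/4}\le1$.
- For $\operatorname{Im}z=T$, (16) gives $|f(z)|\le\Theta e^{2T^2/\sigma^2}e^{T^2/\sigma^4}\le2e^{\gamma T}$.

The three-lines theorem yields $|f(iy)|\le2(1+|u|^2)e^{\gamma y}$ for $0\le y\le T$. Thus $F$ satisfies (7) whenever $|u|\le\sigma^3/2$ and $|v|\le T$.

If the lemma failed along a sequence $\sigma\to\infty$, Montel's theorem would give a locally uniform subsequential limit $F\in\mathcal E_\gamma$. Since $\Delta$ has fixed finite support, this limit would satisfy $\int F\,d\Delta\ge\eta$, a contradiction. ∎

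### C.4 Proof of Lemma 4

We use $\mathrm{Hel}^2(f,f')\le\sum(f-f')^2/(f+f')$, in which each summand is also at most $|f-f'|$.

The measure $\Pi^+-\Pi^-$ is supported on cells of total mean at most $\sigma^4=O(\log^2N)$. By a Chernoff bound, count vectors with total greater than $J$ contribute at most $N^{-3}$, with or without dilution.

For integers $0\le m\le J$, a Poisson variable with mean $m$ equals $m$ with probability at least $1/(e\sqrt J)$. Since $\Pi^\pm\ge\mu_0$, each count vector with total at most $J$ has probability at least $e^{-4}J^{-8}$ before dilution. This proves the case $t=1$.

In the second case, record a cell as $(A,B,l)$. Here $A$ and $B$ are the counts from the two domains, $M=A+B$, and $l\in\{\pm1\}^M$ lists the losses in random order within each domain. The four counts are a function of this record. Let $f^\pm$ be its laws before dilution. After dilution, they are

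$$
f_t^\pm(A,B,l)=2^{-M}\sum_{l'}f^\pm(A,B,l')\prod_{i\le M}(1+tl_il_i').
$$

Mirror symmetry gives $\sum_{l'}(f^+-f^-)(A,B,l')=0$. For $M\le J$, the product is at least $1/2$ and differs from one by at most $2tJ$. With $d_{A,B}=\sum_{l'}|f^+-f^-|(A,B,l')$, it follows that

$$
|f_t^+-f_t^-|(A,B,l)\le2^{-M}\,2tJ\,d_{A,B},\qquad f_t^+(A,B,l)\ge2^{-M-1}e^{-4}J^{-8}.
$$

Each pair $(A,B)$ with $M\le J$ therefore contributes at most $8e^4J^{10}t^2d_{A,B}^2$. Since $\sum_{A,B}d_{A,B}=d$, the claim follows. ∎

### C.5 Proof of Lemma 5

Equation (9) holds because the harmonic mean is increasing in each argument and homogeneous of degree one.

Under either prior, the Poisson counts are independent across cells. The total variation distance between their two joint laws is therefore at most $(k\,\mathrm{Hel}^2)^{1/2}$. Given the cell means, the counts are those of independent samples from $P$ and $Q$ with Poisson sizes. Both sizes exceed $n$ with probability tending to one. Selecting $n$ observations at random from each sample then reproduces the observed data. This operation does not depend on the prior, which proves the second claim.

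For the last claim, consider the losses

$$
\min\{2w_N,(z_N+w_N-\hat\theta)_+\},\qquad\min\{2w_N,(\hat\theta-z_N+w_N)_+\}.
$$

They lie in $[0,2w_N]$ and sum to $2w_N$. Because the two data laws are at distance $o(1)$, the expectations of these losses under the respective priors sum to at least $2w_N(1-o(1))$. Outside events of probability $o(1)$, the pair $(P,Q)$ belongs to $\mathcal M(k,\omega)$ and the respective loss is at most $\operatorname{dist}(\hat\theta,I_\Lambda)$. Hence $2\mathcal R_\Lambda\ge2w_N(1-o(1))$. ∎
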